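# The smallest singular value of a rectangular random matrix by averaging over a cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann on the smallest singular value of a rectangular random matrix. Let $N=(1+\delta)n$, and let an $N\times n$ matrix have independent centered entries with variance at least $1$ and $L_3$-norm at most $\mu$. Put $\beta=10^{-4}\mu^{-6}$. We show that if $\delta\ge\beta^{-7}/\ln(2n)$, then the smallest singular value exceeds $\beta^{7+3/\delta}\sqrt N$ with probability at least $1-e^{-\beta N}$. The proof rests on a mean value inequality over a small cube. It uses no nets, no bound on the operator norm and no Berry–Esseen theorem.

## 1 Introduction

This note concerns $N\times n$ random matrices $\Gamma=(\xi_{kj})$ with independent entries, where $N=(1+\delta)n$ and $\delta>0$. We seek lower bounds for the smallest singular value $s_n(\Gamma)$ that fail only with probability exponentially small in $N$.

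For i.i.d. centered entries with unit variance and finite fourth moment, Bai and Yin [BY] found the limit of $s_n(\Gamma)/\sqrt N$ when $\delta$ is fixed. A non-asymptotic estimate was obtained by Litvak, Pajor, Rudelson and Tomczak-Jaegermann [LPRT, Theorem 3.1]. They assume that the entries are independent and symmetric, that $1\le\|\xi_{kj}\|_{L_2}\le\|\xi_{kj}\|_{L_3}\le\mu$, and that $\mathbb P(\|\Gamma\|\ge a_1\sqrt N)\le e^{-a_2N}$. They prove that

$$\mathbb P\big(s_n(\Gamma)\le c_1\sqrt N\big)\le e^{-c_2N}\qquad\text{whenever}\qquad \delta\ge \tilde c_1/\ln(\tilde c_2 n). \tag{1}$$

Here $\tilde c_1,\tilde c_2$ depend on $\mu,a_1$, and $c_1$ depends on $\delta,\mu,a_1$. The exponent $c_2$ depends on $\mu,a_2$ but not on $\delta$. Their proof combines two different nets with the Berry–Esseen theorem and the inequalities of Khinchine and Paley–Zygmund.

The theorem has been extended several times. Litvak and Rivasplata [LR] weakened the assumptions on the entries. Rudelson and Vershynin [RV] treated all $N\ge n$ for i.i.d. subgaussian entries. The condition on $\|\Gamma\|$ was removed in various settings by Tikhomirov [T], Livshyts [L], and Dabagia and Fernandez [DF]. The shortest treatment we know of the range in (1) is [DF, Section 5], which allows more general entries than we do. It draws on the lattice nets of [L] and [LTV], separate results for compressible vectors and for very tall matrices, a lemma on spread coordinates, Rogozin's inequality and a tensorization lemma.

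We prove (1) without any of these tools. Our argument needs neither symmetry nor the condition on $\|\Gamma\|$. In view of the work just mentioned, the contribution is the proof and not this added generality.

The idea is that the value of $F(x)=\exp(-|\Gamma x|^2/2)$ at any point is at most its mean over a small cube around that point, times a random factor whose expectation is easy to bound. Thus one vector with small image forces an integral of $F$ to be large. The expectation of this integral is estimated with the Fourier transform of the Gaussian density. The usual distinction between nearly sparse and spread directions remains, but it only decides at which length a vector is tested. Both cases use the same cube, volume bound and Fourier formula.

Several ingredients have precedents. The Laplace transform of $|\Gamma x|^2$ is used in [LPRT]. Smoothing in place of discretization is the PAC-Bayesian method of Audibert and Catoni [AC]. Oliveira [O] and Mourtada [M] applied it to the smallest singular value when $N/n$ is sufficiently large. Our random factor, a product over the columns, is a continuous counterpart of the regularizations of Rebrova and Tikhomirov [RT] and Livshyts [L], and our averaging over signs parallels the random rounding in [L]. Sorting directions by the ratio of the $\ell_1$- and $\ell_2$-norms goes back to Kashin [K]. Bounding concentration through characteristic functions is Esseen's method [E].

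Section 2 fixes the notation and records two elementary facts. Section 3 contains the theorem and its proof. Section 4 gives the resulting bound for the inradius of a random polytope.

## 2 Preliminaries and two basic facts

We write $|x|$ for the Euclidean norm, $\|x\|_p$ for the $\ell_p$-norm, $B_p^n$ for the unit ball of $\ell_p^n$, and $\operatorname{vol}$ for Lebesgue measure. Thus $s_n(\Gamma)=\min_{|x|=1}|\Gamma x|$. The letter $g$ stands for a standard Gaussian variable, independent of everything else.

For $\mu\ge1$, let $\mathrm C(\mu)$ be the class of real random variables $\xi$ with

$$\mathbb E\xi=0,\qquad \mathbb E\xi^2\ge1,\qquad \mathbb E|\xi|^3\le\mu^3 .$$

Every such variable satisfies $\mathbb E\xi^2\le\mu^2$. Let $\mathrm M_0(N,n,\mu)$ be the class of $N\times n$ matrices with independent entries from $\mathrm C(\mu)$. Throughout, we put

$$\kappa=\mu^{-3},\qquad F(x)=\exp\big(-|\Gamma x|^2/2\big).$$

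**Fact 2.1** *If $\xi\in\mathrm C(\mu)$ and $|s|\le\kappa$, then $|\mathbb Ee^{is\xi}|\le e^{-s^2/3}$.*

**Proof:** Since $s^2\mathbb E\xi^2\le1$, Taylor's formula gives

$$|\mathbb Ee^{is\xi}|\le 1-\frac{s^2\,\mathbb E\xi^2}{2}+\frac{|s|^3\mu^3}{6}\le1-\frac{s^2}{3}\le e^{-s^2/3}.\qquad\square$$

**Fact 2.2** *Let $L,\sigma,\theta>0$ and $Q=\sigma B_\infty^n$. Then*

$$\operatorname{vol}(LB_1^n+Q)\le e^{L/(\theta\sigma)}(1+\theta)^n\operatorname{vol}Q .$$

**Proof:** Every $x\in LB_1^n+Q$ satisfies $\sum_j(|x_j|-\sigma)_+\le L$. Hence the volume is at most

$$\int_{\mathbb R^n}\exp\Big(\frac{L-\sum_j(|x_j|-\sigma)_+}{\theta\sigma}\Big)\,dx=e^{L/(\theta\sigma)}(2\sigma+2\theta\sigma)^n.\qquad\square$$

## 3 Smallest singular value of a matrix with independent centered entries

Our main result is the following.

**Theorem 3.1** *Let $n\ge1$ and $N=(1+\delta)n$ be integers, let $\Gamma\in\mathrm M_0(N,n,\mu)$, and put $\beta=10^{-4}\mu^{-6}$. If $\delta\ge\beta^{-7}/\ln(2n)$, then*

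$$\mathbb P\Big(s_n(\Gamma)\le\beta^{\,7+3/\delta}\sqrt N\Big)\le e^{-\beta N}.$$

**Remark 1.** The matrices of [LPRT, Theorem 3.1] belong to $\mathrm M_0(N,n,\mu)$. So (1) holds with

$$\tilde c_1=\beta^{-7},\qquad \tilde c_2=2,\qquad c_1=\beta^7(\beta^3)^{1/\delta},\qquad c_2=10^{-4}\mu^{-6}.$$

This also gives both refinements in Remark 1 after that theorem: $c_1$ has the form $c_4c_5^{1/\delta}$, and the exponent is of order $\mu^{-6}$.

**Remark 2.** We have not optimized the constants. The assumption on $\delta$ is used only to obtain (7) below, so the conclusion also holds whenever $N\ge\beta^{-26-12/\delta}$. For matrices closer to square, which we do not treat, see [RV] and [DF].

Two propositions are needed. The first takes the place of both the nets and the bound on the operator norm.

**Proposition 3.2** *Let $\Gamma$ be an $N\times n$ random matrix with independent columns $X_1,\dots,X_n$, and suppose that $H=\sum_j\mathbb E|X_j|^2$ is finite. Let $T\subset\mathbb R^n$ be compact, let $\sigma,\tau>0$, and put $Q=\sigma B_\infty^n$. Then*

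$$\mathbb P\big(\exists u\in T:\ |\Gamma u|\le\tau\big)^2\le \frac{e^{(\tau^2+\sigma^2H)/2}}{\operatorname{vol}Q}\int_{T+Q}\mathbb EF(x)\,dx .$$

**Proof:** Fix a realization of $\Gamma$ and vectors $u,y\in\mathbb R^n$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, and write $\varepsilon y=(\varepsilon_jy_j)_j$. Then

$$\mathbb E_\varepsilon|\Gamma(u+\varepsilon y)|^2=|\Gamma u|^2+\sum_jy_j^2|X_j|^2,$$

so Jensen's inequality gives

$$\mathbb E_\varepsilon F(u+\varepsilon y)\ge F(u)\prod_{j=1}^n e^{-y_j^2|X_j|^2/2}.$$

Now average over $y\in Q$. Since $Q$ is invariant under changes of signs, the left side becomes the mean of $F$ over $u+Q$. With $b_j=\sigma^2|X_j|^2/2$, the $j$-th factor on the right becomes

$$\int_0^1e^{-b_js^2}\,ds\ge\int_0^1e^{-b_js}\,ds\ge\frac1{1+b_j},$$

where the last step follows from $e^{-b}\le1/(1+b)$. We obtain the mean value inequality

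$$F(u)\le\frac{D}{\operatorname{vol}Q}\int_{u+Q}F(x)\,dx,\qquad\text{where}\quad D=\prod_{j=1}^n(1+b_j). \tag{2}$$

Let $\mathcal E$ be the event in the statement, and let $Z=(\operatorname{vol}Q)^{-1}\int_{T+Q}F(x)\,dx$. By (2), we have $e^{\tau^2/2}DZ\ge1$ on $\mathcal E$. The Cauchy–Schwarz inequality therefore yields

$$\mathbb P(\mathcal E)^2\le e^{\tau^2/2}\big(\mathbb E\sqrt{DZ}\big)^2\le e^{\tau^2/2}\,\mathbb ED\;\mathbb EZ .$$

The columns are independent, so $\mathbb ED=\prod_j(1+\mathbb Eb_j)\le e^{\sigma^2H/2}$. Applying Fubini's theorem to $\mathbb EZ$ finishes the proof. $\square$

The second proposition bounds the integrand.

**Proposition 3.3** *Let $\Gamma\in\mathrm M_0(N,n,\mu)$ and $x\in\mathbb R^n\setminus\{0\}$.*

*(i) If $|x|\le\kappa$, then $\mathbb EF(x)\le\exp(-N|x|^2/40)$.*

*(ii) Without any restriction on $|x|$,*

$$\mathbb EF(x)\le\left(\frac{3\sqrt n+2|x|^2/\kappa}{\|x\|_1}\right)^N .$$

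**Proof:** The rows are independent, so it suffices to bound $\mathbb Ee^{-S^2/2}$ for a single coordinate $S=\sum_j\xi_jx_j$ of $\Gamma x$. Put $J=J(g)=\{j:|gx_j|\le\kappa\}$. The identity $e^{-S^2/2}=\mathbb E_ge^{igS}$, independence and Fact 2.1 give

$$\mathbb Ee^{-S^2/2}\le\mathbb E_g\prod_{j=1}^n\big|\mathbb E_\xi e^{igx_j\xi_j}\big|\le\mathbb E\exp\Big(-\frac{g^2}{3}\sum_{j\in J}x_j^2\Big). \tag{3}$$

(i) When $|g|\le1$, the set $J$ contains every index. We have $e^{-s}\le1-s/2$ on $[0,1]$, and the density of $g$ exceeds $0.24$ on $[-1,1]$. Hence (3) is at most

$$1-\frac{|x|^2}{6}\,\mathbb E\big(g^2\mathbf 1_{\{|g|\le1\}}\big)\le1-\frac{0.16\,|x|^2}{6}\le e^{-|x|^2/40}.$$

(ii) Put $\rho=\kappa\|x\|_1/(2|x|^2)$. For $j\notin J$ we have $|x_j|\le|g|x_j^2/\kappa$. So if $|g|\le\rho$, then $\sum_{j\notin J}|x_j|\le\|x\|_1/2$, and consequently

$$\sum_{j\in J}x_j^2\ge\frac1n\Big(\sum_{j\in J}|x_j|\Big)^2\ge\frac{\|x\|_1^2}{4n}.$$

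Since $\mathbb Ee^{-\lambda g^2}=(1+2\lambda)^{-1/2}$ for $\lambda\ge0$ and $\mathbb E|g|\le1$, it follows that (3) is at most

$$\mathbb E\exp\Big(-\frac{g^2\|x\|_1^2}{12n}\Big)+\mathbb P(|g|>\rho)\le\frac{\sqrt{6n}}{\|x\|_1}+\frac1\rho\le\frac{3\sqrt n+2|x|^2/\kappa}{\|x\|_1}.\qquad\square$$

**Proof of Theorem 3.1:** Note that $\kappa^2=10^4\beta$, so $8\beta\le\kappa\le1$. Put

$$R=\beta^{-3N/(N-n)}=\beta^{-3-3/\delta},\qquad \sigma=\beta/\sqrt N,\qquad Q=\sigma B_\infty^n .$$

Every $y\in Q$ satisfies $|y|\le\beta$ and $\|y\|_1\le\beta\sqrt N$. Define

$$T_1=\big\{u:\ |u|=\kappa/2,\ \ \|u\|_1\le\beta^3\sqrt N\big\},\qquad T_2=\big\{u:\ |u|\le R/\beta^3,\ \ \|u\|_1=R\sqrt N\big\}.$$

Every line through the origin meets $T=T_1\cup T_2$. Indeed, take $u$ on the line with $|u|=\kappa/2$. If $u\notin T_1$, then multiplying $u$ by $R\sqrt N/\|u\|_1<R/\beta^3$ gives a point of $T_2$.

All points of $T$ have length at most $R/\beta^3$, and $\beta^{7+3/\delta}=\beta^4/R$. So if $s_n(\Gamma)\le\beta^{7+3/\delta}\sqrt N$, then some $u\in T$ satisfies $|\Gamma u|\le\beta\sqrt N$. Apply Proposition 3.2 with $\tau=\beta\sqrt N$. Since $H\le\mu^2Nn$, we have $(\tau^2+\sigma^2H)/2\le\beta^2\mu^2N\le\beta N$. Therefore

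$$\mathbb P\Big(s_n(\Gamma)\le\beta^{7+3/\delta}\sqrt N\Big)^2\le e^{\beta N}(I_1+I_2),\qquad I_m=\frac1{\operatorname{vol}Q}\int_{T_m+Q}\mathbb EF(x)\,dx. \tag{4}$$

We bound each integral by the volume of its domain times the supremum of its integrand.

*Case I: The integral $I_1$.* On $T_1+Q$ we have $\kappa/4\le|x|\le\kappa$. Proposition 3.3(i) gives $\mathbb EF(x)\le e^{-\kappa^2N/640}\le e^{-6\beta N}$. Fact 2.2 with $L=\beta^3\sqrt N$ and $\theta=\beta$ then yields

$$I_1\le e^{\beta N}(1+\beta)^n\,e^{-6\beta N}\le e^{-4\beta N}. \tag{5}$$

*Case II: The integral $I_2$.* We claim that

$$I_2\le(\beta/2)^N. \tag{6}$$

We may assume that $T_2$ is not empty. Then $\|u\|_1\le\sqrt n\,|u|$ forces $N\le\beta^{-6}n$. Together with $1/\delta\le\beta^7\ln(2n)$, this gives $N/(N-n)=N/(\delta n)\le\beta\ln(2n)$. Hence

$$\ln\big(R^4\beta^{-14}\big)\le\frac{26N}{N-n}\ln\frac1\beta\le26\,\beta\ln\frac1\beta\cdot\ln(2n)\le\frac12\ln(2n)\le\ln N,$$

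where we used $\beta\le10^{-4}$ and $N\ge n+1$. In other words,

$$R^2\le\beta^7\sqrt N. \tag{7}$$

On $T_2+Q$ we have $\|x\|_1\ge R\sqrt N/2$ and $|x|\le2R/\beta^3$. By (7),

$$\frac{2|x|^2}{\kappa}\le\frac{8R^2}{\kappa\beta^6}\le\frac{R^2}{\beta^7}\le\sqrt N,$$

so Proposition 3.3(ii) gives $\mathbb EF(x)\le(8/R)^N$. Fact 2.2 with $L=R\sqrt N$ and $\theta=R/\beta$ now yields

$$I_2\le e^N\Big(\frac{2R}{\beta}\Big)^n\Big(\frac8R\Big)^N\le\Big(\frac{16e}{\beta}\Big)^NR^{-(N-n)}=(16e\beta^2)^N\le(\beta/2)^N,$$

which proves (6).

Finally, $e^{-3\beta}-e^{-4\beta}\ge\beta e^{-4\beta}\ge\beta/2$. So (5) and (6) give

$$I_1+I_2\le\big(e^{-4\beta}+\beta/2\big)^N\le e^{-3\beta N}.$$

The right side of (4) is therefore at most $e^{-2\beta N}$, and the theorem follows. $\square$

## 4 Inradius of random polytopes

Let $K_N=\Gamma^*B_1^N$ be the absolute convex hull of the rows of $\Gamma$. As in [LPRT, Corollary 4.1], the theorem bounds its inradius from below.

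**Corollary 4.1** *Under the assumptions of Theorem 3.1,*

$$\mathbb P\big(K_N\supset\beta^{\,7+3/\delta}B_2^n\big)\ge1-e^{-\beta N}.$$

**Proof:** The support function of $K_N$ at a unit vector $x$ equals $\|\Gamma x\|_\infty$, and $\|\Gamma x\|_\infty\ge|\Gamma x|/\sqrt N\ge s_n(\Gamma)/\sqrt N$. $\square$

## References

[AC] J.-Y. Audibert and O. Catoni, *Robust linear least squares regression*, Ann. Statist. 39 (2011), 2766–2794.

[BY] Z. D. Bai and Y. Q. Yin, *Limit of the smallest eigenvalue of a large dimensional sample covariance matrix*, Ann. Probab. 21 (1993), 1275–1294.

[DF] M. Dabagia and M. Fernandez V, *The smallest singular value of inhomogenous random rectangular matrices*, arXiv:2408.14389.

[E] C.-G. Esseen, *On the Kolmogorov–Rogozin inequality for the concentration function*, Z. Wahrsch. Verw. Gebiete 5 (1966), 210–216.

[K] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334–351 (Russian).

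[LPRT] A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, *Smallest singular value of random matrices and geometry of random polytopes*, Adv. Math. 195 (2005), 491–523.

[LR] A. E. Litvak and O. Rivasplata, *Smallest singular value of sparse random matrices*, Studia Math. 212 (2012), 195–218.

[L] G. V. Livshyts, *The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding*, arXiv:1811.07038.

[LTV] G. V. Livshyts, K. Tikhomirov and R. Vershynin, *The smallest singular value of inhomogeneous square random matrices*, arXiv:1909.04219.

[M] J. Mourtada, *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*, arXiv:1912.10754.

[O] R. I. Oliveira, *The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties*, arXiv:1312.2903.

[RT] E. Rebrova and K. Tikhomirov, *Coverings of random ellipsoids, and invertibility of matrices with i.i.d. heavy-tailed entries*, arXiv:1508.06690.

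[RV] M. Rudelson and R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math. 62 (2009), 1707–1739.

[T] K. Tikhomirov, *The smallest singular value of random rectangular matrices with no moment assumptions on entries*, arXiv:1409.7975.
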